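\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\m}{{\mathbf m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\bn}{{\boldsymbol\nu}}
\newcommand{\bt}{{\boldsymbol\tau}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathrm H}}
\newcommand{\LL}{{\mathrm L}}
\newcommand{\ON}{{\partial\Omega_N}}
\newcommand{\OD}{{\partial\Omega_D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stabilization and control from the Dirichlet--Neumann interface\\ of a disk, using a rotation as multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
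We consider waves in a disk with a Dirichlet condition on an arc shorter than a half circle. The other arc carries a conservative condition, elastic or gyroscopic, whose coefficient has a positive derivative. For the rotation field, the singular term of the Rellich relation then controls the whole solution. We deduce that strong solutions decay polynomially under a linear or non-linear feedback located at the two interface points, and also under a damping located in any open subset. In the gyroscopic case, the rate for the point feedback is optimal for power laws of exponent at least $5/3$. The same relation yields a second order elliptic system in the disk, self-adjoint but not semibounded, with local boundary conditions and simple, uniformly separated eigenvalues. The corresponding Schr\"odinger system is exactly controllable, in large time, by one scalar control at one boundary point.
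\end{abstract}

\section*{Introduction}

Let $\Omega$ be the unit disk, with boundary divided into two arcs $\OD$ and $\ON$ which meet along the interface $\Gamma$. Our starting point is the mixed problem
$$\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }\Omega\times\R_+^*,\\
u=0&\text{on }\OD\times\R_+^*,\\
\partial_\nu u=F&\text{on }\ON\times\R_+^*,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega .
\end{array}\right.$$
In the multiplier method \cite{KZ,Ko1}, the law $F=-\m.\bn\,g(u')$ removes energy along the whole of $\ON$. Solutions are singular on $\Gamma$, and the Rellich relation contains a term carried by $\Gamma$ \cite{Gr2,BLM}. This term has the sign of $\m.\bt$, where $\bt$ is the unit tangent vector leaving $\ON$. In their search for new active parts, Cornilleau, Loh\'eac and Osses \cite{CLO} computed it for the rotated multipliers $\m=(dI+M)(\x-\x_0)$ of \cite{Os}, with $d>0$ and $M$ skew-symmetric. They assume $\m.\bt\le0$, so that it can be dropped.

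We ask how small the active part can be, and we use the singular term as an observation. We choose $F=-qu+i\beta u'$, with real coefficients $q$ and $\beta$, so that the energy
$$E=\frac12\int_\Omega(|u'|^2+|\nabla u|^2)\,d\x+\frac12\int_\ON q|u|^2\,d\theta$$
is conserved. As multiplier we take the pure rotation, $d=0$. For a mode $e^{i\lambda t}\phi$ with singular coefficients $\zeta_-,\zeta_+$ at the two points of $\Gamma$, the Rellich relation becomes
\begin{equation}\label{key}
\frac\pi4\bigl(|\zeta_-|^2-|\zeta_+|^2\bigr)=\int_\ON\partial_\theta(q+\lambda\beta)\,|\phi|^2\,d\theta .
\end{equation}
If $\partial_\theta(q+\lambda\beta)$ does not vanish and $\ON$ is longer than a half circle, a single complex number therefore controls the mode.

Under these assumptions we show that the frequencies repel each other, and that either $\Gamma$ or an arbitrary open set is enough for polynomial stabilization. We then apply the same argument to a system of two Schr\"odinger equations, for which it gives a uniform spectral gap and exact controllability from one point.

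\section{Notations and main results}

We use polar coordinates $(r,\theta)$ and assume throughout that
\begin{equation}\label{G}
\ON=\{e^{i\theta}:|\theta|<\alpha\},\qquad \OD=\partial\Omega\setminus\ON,\qquad \frac\pi2<\alpha<\pi .
\end{equation}
Thus $\Gamma=\{\x_-,\x_+\}$ with $\x_\pm=e^{\pm i\alpha}$. Functions are complex valued. The norms of $\LL^2(\Omega)$ and $\LL^2(\partial\Omega)$ are written $\|\cdot\|$ and $|\cdot|_\partial$, and $\langle\lambda\rangle=1+|\lambda|$. The constant implied by $\lesssim$ does not depend on the frequency or on the time.

Let $\HH^1_D=\{u\in\HH^1(\Omega):u=0\text{ on }\OD\}$ and
$$\mathcal D=\{u\in\HH^1_D:\ \Delta u\in\LL^2(\Omega),\ \partial_\nu u_{/\ON}\in\HH^{1/2}(\ON)\}.$$
By \cite{Gr1}, there are continuous linear forms $\zeta_\pm$ on $\mathcal D$ such that
$$u-\zeta_-(u)S_--\zeta_+(u)S_+\in\HH^2(\Omega).$$
Here $S_\pm$ is a cut-off of $\rho^{1/2}\sin(\vartheta/2)$. The polar coordinates $(\rho,\vartheta)$ are centered at $\x_\pm$, with $\vartheta=0$ on $\OD$, in a conformal chart which flattens the boundary and has unit scale at $\x_\pm$.

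The coefficients $q,\beta$ are smooth and real on $[-\alpha,\alpha]$, and we extend them smoothly to the circle. We consider an \emph{elastic} case and a \emph{gyroscopic} case, each with an exponent $\sigma$:
\begin{align}
&\beta=0,\quad q\ge0,\quad \partial_\theta q>0\ \text{ on }[-\alpha,\alpha], &&\sigma=2;\label{El}\\
&q=0,\quad \partial_\theta\beta>0\ \text{ on }[-\alpha,\alpha], &&\sigma=1.\label{Gy}
\end{align}
The first is a membrane on an elastic support. The second is a pair of real membranes coupled by a skew-symmetric gain. The coefficients may be arbitrarily small, for instance $q=\varepsilon(\theta+\pi)$ or $\beta=\varepsilon\theta$.

On $\HH=\HH^1_D\times\LL^2(\Omega)$, with $\|(u,v)\|_\HH^2=\|\nabla u\|^2+\int_\ON q|u|^2+\|v\|^2$, we set
$$A(u,v)=(v,\Delta u),\qquad D(A)=\{(u,v)\in\mathcal D\times\HH_D^1:\ \partial_\nu u+qu=i\beta v\text{ on }\ON\}.$$
By Green's formula and the Lax--Milgram lemma, $A$ is skew-adjoint and has a compact inverse. Let $e_k=(\phi_k,i\lambda_k\phi_k)$ be an orthonormal basis with $Ae_k=i\lambda_ke_k$.

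Let $g:\R_+\to\R_+$ be continuous and non-decreasing, and assume that
\begin{equation}\label{F}
\exists p\ge1,\ \exists k_1,k_2>0,\quad \forall s\ge0,\qquad k_1\min\{s,s^p\}\le g(s)\le k_2s .
\end{equation}
For complex $z$ we put $g(z)=g(|z|)z/|z|$. We use two observation operators $B:D(A)\to Y$, namely
$$B_\Gamma(u,v)=(\zeta_-(u),\zeta_+(u))\in Y=\mathbb C^2,\qquad B_a(u,v)=v\in Y=\LL^2(\Omega,a\,d\x),$$
where $0\le a\in\LL^\infty(\Omega)$. In both cases $g$ acts pointwise on $Y$. Let $P=(BA^{-1})^*$, so that $(AW,Pw)_\HH=(BW,w)_Y$. The collocated feedback associated with $B$ is
$$(S)\qquad U'=AW,\qquad U=W-Pg(BW),\qquad W(t)\in D(A),\qquad U(0)=U_0 .$$

For $B=B_a$ we have $P=-A^{-1}B^*$ and $BP=0$. Then $(S)$ is the usual equation $u''-\Delta u+a\,g(u')=0$, with the boundary conditions of $A$.

For $B=B_\Gamma$, let $G_\pm\sim\frac2\pi\rho^{-1/2}\sin(\vartheta/2)$ be the dual singular functions. They are harmonic, vanish on $\OD\setminus\Gamma$ and satisfy $\partial_\nu G_\pm+qG_\pm=0$ on $\ON$. Write $Gw=w_-G_-+w_+G_+$. Green's formula gives $Pw=(\Theta w,-Gw)$, where $\Theta w\in\HH^1_D$ is harmonic and $(\partial_\nu+q)\Theta w=-i\beta Gw$ on $\ON$. In the elastic case $\Theta=0$. For $U=(u,v)$, problem $(S)$ reads
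$$u'=v-Gw,\qquad v'=\Delta u,\qquad \partial_\nu u+qu=i\beta v\ \text{ on }\ON,\qquad w_\pm=g\bigl(\zeta_\pm(u+\Theta w)\bigr).$$
Hence $v$ solves the wave equation and the conservative boundary conditions away from $\Gamma$. The feedback only prescribes its two coefficients of $\rho^{-1/2}$.

To solve $(S)$, define $\mathcal AU=-AW$ on $D(\mathcal A)=\{W-Pg(BW):W\in D(A)\}$. Then
$$\Re(\mathcal AU_1-\mathcal AU_2,U_1-U_2)_\HH=\Re\bigl(BW_1-BW_2,\,g(BW_1)-g(BW_2)\bigr)_Y\ge0 .$$
Since $g$ is the gradient of a convex $C^1$ function, equality forces $g(BW_1)=g(BW_2)$. So $U$ determines $W$. The inverse $Z\mapsto-A^{-1}Z+Pg(P^*Z)$ of $\mathcal A$ is continuous and monotone on $\HH$, and therefore $\mathcal A$ is maximal monotone. By \cite{Br}, each $U_0\in D(\mathcal A)$ gives a unique strong solution. With $E(t)=\frac12\|U(t)\|_\HH^2$, it satisfies
\begin{equation}\label{diss}
E'=-\Re(BW,g(BW))_Y,\qquad \|U'\|_\HH\le\|\mathcal AU_0\|_\HH\qquad\text{a.e.}
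\end{equation}

Let us recall what is known. For Dirichlet--Neumann conditions, Cornilleau and Robbiano proved logarithmic decay without geometric assumption \cite{CR1}, and exponential decay under a modified geometric control condition \cite{CR2}. In the Dirichlet disk, the Schr\"odinger equation is observable from any neighborhood of a boundary point \cite{ALM}. However, whispering gallery modes are exponentially small on compact subsets, so a damping supported there cannot beat the logarithmic rate of \cite{Le}. Polynomial or faster decay from every open set holds in other geometries, such as flat tori \cite{AL} and negatively curved surfaces \cite{DJN}.

Control by finitely many scalars depends on the spacing of the eigenvalues. In dimension two, Weyl's law allows a uniform gap for a second order operator. Whether a planar Dirichlet Laplacian can have one is a long-standing question \cite{Zu,BCKL}, and \cite{Bo} proves a generic negative result. We know of no earlier second order elliptic problem in a planar domain, with local boundary conditions, whose eigenvalues have been shown to be simple and uniformly separated.

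\subsection*{Frequencies and modes}

\begin{theorem}\label{T1}
Assume \eqref{G}, and \eqref{El} or \eqref{Gy}. The eigenvalues of $A$ are simple, and there is $c>0$ such that
$$|\lambda_j-\lambda_k|\ge c\,|\lambda_k|^{-\sigma}\qquad(j\ne k).$$
In the gyroscopic case, the numbers $\lambda_k|\lambda_k|$ are thus uniformly separated. In both cases, for every non-empty open set $\omega\subset\Omega$ there is $c_\omega>0$ such that, for all $k$,
$$\|\phi_k\|_{\LL^2(\omega)}\ge c_\omega|\lambda_k|^{\frac12-\sigma}\|\phi_k\| .$$
\end{theorem}

\subsection*{Stabilization from the interface}

\begin{theorem}\label{T2}
Assume \eqref{G} and \eqref{F}, and let $B=B_\Gamma$. For $U_0\in D(\mathcal A)$ and $t\ge1$,
$$E(t)\le Ct^{-\gamma},\qquad\gamma=\min\Bigl\{\frac12,\frac1p\Bigr\}\ \text{ under \eqref{El}},\qquad\gamma=\min\Bigl\{1,\frac4{3p-1}\Bigr\}\ \text{ under \eqref{Gy}}.$$
The constant $C$ depends on $U_0$ only through a bound on $\|\mathcal AU_0\|_\HH$. If moreover $g(s)\le k_2s^p$ on $[0,1]$, then in both cases
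\begin{equation}\label{low}
\sup\{E(t):\|\mathcal AU_0\|_\HH\le1\}\ge c\,t^{-4/(3p-1)}\qquad(t\ge1).
\end{equation}
For such $g$, the gyroscopic rate is therefore optimal when $p\ge5/3$.
\end{theorem}

\subsection*{Stabilization from any open set}

\begin{theorem}\label{T3}
Assume \eqref{G} and \eqref{F}. Let $B=B_a$, where $a\ge a_0>0$ on some non-empty open set $\omega\subset\Omega$. For $U_0\in D(A)$ and $t\ge1$, with $C$ as above,
$$E(t)\le Ct^{-\gamma},\qquad\gamma=\min\Bigl\{\frac12,\frac4{5p+1}\Bigr\}\ \text{ under \eqref{El}},\qquad\gamma=\min\Bigl\{1,\frac4{3p-1}\Bigr\}\ \text{ under \eqref{Gy}}.$$
\end{theorem}

\subsection*{Exact controllability from one point}

In the gyroscopic case the frequency appears in the boundary condition. It can be removed by adding a second component. Let $b(\theta)=e^{\theta+\pi}$, and define on $\LL^2(\Omega)^2$
$$L(u,v)=(-\Delta u,\Delta v),\qquad D(L)=\{(u,v)\in\mathcal D^2:\ v=bu\ \text{ and }\ \partial_\nu u=b\,\partial_\nu v\ \text{ on }\ON\}.$$
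Given a scalar control $w\in\LL^2(0,T)$, we define $U\in C([0,T];D(L)')$ by $U(0)=U_0$ and
\begin{equation}\label{Sch}
i\frac d{dt}(U,\Phi)=(U,L\Phi)+w(t)\,\overline{\zeta_-(\Phi_1)}\qquad\text{for all }\Phi=(\Phi_1,\Phi_2)\in D(L^2).
\end{equation}
The source term only involves $\Phi$ near the point $\x_-$.

\begin{theorem}\label{T4}
Assume \eqref{G}. The operator $L$ is self-adjoint with compact resolvent. Its eigenvalues $\mu_k$ are simple, and
$$\delta_0:=\inf_{j\ne k}|\mu_j-\mu_k|>0 .$$
If $T>2\pi/\delta_0$ and $U_0,U_1\in\LL^2(\Omega)^2$, there is $w\in\LL^2(0,T)$ such that the solution of \eqref{Sch} satisfies $U(T)=U_1$.
\end{theorem}

\begin{remark}
The proofs need the rotation invariance of $\Omega$ and the monotonicity of the coefficient. They say nothing about $q=\beta=0$. We claim optimality only in the case stated in Theorem \ref{T2}. Theorem \ref{T4} does not settle the gap question for the Dirichlet Laplacian, since $L$ acts on pairs and is not semibounded.
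\end{remark}

\begin{remark}
Relation \eqref{key} says that a commutator is positive up to a term of rank one. Lax matrices of Calogero--Moser and Ruijsenaars--Schneider type have a similar structure, and Bogomolny, Giraud and Schmit \cite{BGS} found strong level repulsion, and even hard gaps, for them. The computation of Section \ref{S23} is related to the treatment of the eigenvectors of Hilbert's matrix in \cite{MV}.
\end{remark}

Section 2 contains the Rellich relations and the proof of Theorem \ref{T1}. Theorems \ref{T2} and \ref{T3} are proved in Section 3, and Theorem \ref{T4} in Section 4.

\section{Rellich relations}

\subsection{A regular case}

We first use radial multipliers to bound a solution by the low modes of its Cauchy data on $\ON$. See \cite{RWY} for a related bound on Robin eigenfunctions.

\begin{lemma}\label{L1}
Fix $K\ge1$ and $\chi\in C_c^\infty(-3K,3K)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2K,2K]$. Let $\chi_\lambda$ multiply the $n$-th angular Fourier mode by $\chi(n/\lambda)$. Let $z\in\HH^1(\Omega)$ and $\tilde\psi\in\HH^{-1/2}(\partial\Omega)$ satisfy
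$$f:=\Delta z+\lambda^2z\in\LL^2(\Omega),\qquad\|\nabla z\|\le K\lambda\|z\|,\qquad\partial_\nu z=\tilde\psi\ \text{ on }\ON .$$
Then, for $\lambda$ large enough,
$$\lambda\|z\|\lesssim\lambda|\chi_\lambda z|_\partial+|\chi_\lambda\tilde\psi|_\partial+\|f\|+\lambda^{-2}\|\tilde\psi\|_{\HH^{-1/2}} .$$
\end{lemma}

\begin{proof}
Put $z_1=\chi_\lambda z$ and $X=\lambda|z_1|_\partial+\|f\|$. The operator $\chi_\lambda$ commutes with $\Delta$, and the trace of $z_1$ is a trigonometric polynomial. Hence $z_1\in\HH^2(\Omega)$. Moreover
$$\|z-z_1\|\le\frac{\|\partial_\theta z\|}{2K\lambda}\le\frac{\|z\|}2,\qquad\|\nabla z_1\|\le K\lambda\|z\|,\qquad|\partial_\theta z_1|_\partial\le3KX .$$
The classical Rellich relation for $\m=\x-\x_0$ gives
\begin{align*}
2\lambda^2\|z_1\|^2={}&\int_{\partial\Omega}\m.\bn\,\bigl(|\partial_\nu z_1|^2-|\partial_\theta z_1|^2+\lambda^2|z_1|^2\bigr)\\
&+2\Re\int_{\partial\Omega}\m.\mathbf e_\theta\,\partial_\nu z_1\,\partial_\theta\bar z_1-2\Re\int_\Omega\chi_\lambda f\ \m.\nabla\bar z_1 .
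\end{align*}
With $\x_0=0$ we obtain $|\partial_\nu z_1|_\partial\lesssim\lambda\|z\|+X$. Next take $\x_0$ far away on the negative real axis. Since $\alpha>\pi/2$, the arc $\Sigma=\{\m.\bn\ge0\}$ is then a compact subset of $\ON$, and
$$\lambda^2\|z\|^2\lesssim\|\partial_\nu z_1\|^2_{\LL^2(\Sigma)}+X(X+\lambda\|z\|).$$
Finally, $\partial_\nu z_1=\chi_\lambda\tilde\psi+\chi_\lambda(\partial_\nu z-\tilde\psi)$, and $\partial_\nu z-\tilde\psi$ is supported in $\OD$. Away from the diagonal, the kernel of $\chi_\lambda$ and its derivatives are $O(\lambda^{-\infty})$. As $\|\partial_\nu z\|_{\HH^{-1/2}}\lesssim\lambda^2\|z\|+\|f\|$, the lemma follows.
\end{proof}

\subsection{The rotation}

\begin{proposition}\label{RR}
Every $u\in\mathcal D$ satisfies
$$2\Re\int_\Omega\Delta u\,\partial_\theta\bar u=2\Re\int_\ON\partial_\nu u\,\partial_\theta\bar u+\frac\pi4\bigl(|\zeta_+(u)|^2-|\zeta_-(u)|^2\bigr).$$
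\end{proposition}

\begin{proof}
Let $u\in\mathcal D$ be real, and let $\m$ be a rotated multiplier with $\m.\bn=0$ on $\Gamma$. The relation proved in \cite[Section 2.2]{CLO} is
$$2\int_\Omega\Delta u\ \m.\nabla u=\int_{\partial\Omega}\bigl(2\partial_\nu u\ \m.\nabla u-\m.\bn\,|\nabla u|^2\bigr)+\frac\pi4\sum_\pm\zeta_\pm(u)^2\,(\m.\bt)(\x_\pm).$$
With $\x_0=(1/\cos\alpha,0)$, it applies to $\x-\x_0$ and to $\x-\x_0+\x^\perp$, hence to their difference $\x^\perp$. This field is tangent to the circle, and $\x^\perp.\bt=\pm1$ at $\x_\pm$. For complex $u$, add the relations for $\Re u$ and $\Im u$.
\end{proof}

We apply this to wave packets. For $\lambda\in\R$, let
$$\HH_\lambda=\operatorname{span}\{e_k:|\lambda_k-\lambda|\le1\},\qquad Q=q+\lambda\beta .$$
If $\lambda\neq0$, then $\partial_\theta Q$ has a constant sign on $[-\alpha,\alpha]$, and $|\partial_\theta Q|\gtrsim|\lambda|^{2-\sigma}$. Put $\zeta_*=\zeta_-$ if this sign is positive, and $\zeta_*=\zeta_+$ otherwise. In the rest of Section 2 we write the estimates for large positive $\lambda$. For large negative $\lambda$, they hold with $|\lambda|$ and have the same proofs.

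Let $W=(u,v)\in\HH_\lambda$, and set
$$(f_1,f_2)=(A-i\lambda)W,\qquad\delta=\|(A-i\lambda)W\|_\HH\le\|W\|_\HH .$$
From $v=i\lambda u+f_1$ we get $\lambda\|u\|\lesssim\|W\|_\HH$. As $(f_1,f_2)$ also belongs to $\HH_\lambda$, we likewise get $\lambda\|f_1\|\lesssim\delta$. With $f=f_2+i\lambda f_1$ and $h=i\beta f_1$, the trace inequalities give
\begin{equation}\label{Hel}
\Delta u+\lambda^2u=f,\qquad\partial_\nu u+Qu=h\ \text{ on }\ON,\qquad\|f\|+\|h\|_{\HH^{1/2}(\partial\Omega)}+\lambda^{1/2}|h|_\partial\lesssim\delta .
\end{equation}
We denote by $\varphi$ and $\psi$ the traces of $u$ and $\partial_\nu u$ on the whole circle, and by $\varphi_n,\psi_n$ their Fourier coefficients.

\begin{proposition}\label{P1}
There is $K\ge1$ such that, for $\lambda$ large and $W\in\HH_\lambda$,
\begin{align}
\|W\|_\HH^2&\lesssim\lambda^2\sum_{|n|\le4K\lambda}|\varphi_n|^2+\delta^2,\label{tr}\\
\|W\|_\HH^2&\lesssim\lambda^\sigma|\zeta_*(u)|^2+\lambda^{2\sigma}\delta^2,\label{ob}\\
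|\zeta_\pm(u)|&\lesssim\|W\|_\HH .\label{ad}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{tr} we may assume that $\delta\le\varepsilon\|W\|_\HH$, with $\varepsilon$ small and fixed. Multiply \eqref{Hel} by $\bar u$ and use $|u|_\partial^2\lesssim\|u\|\,\|\nabla u\|$. This gives
$$\|W\|_\HH^2\lesssim\lambda^2\|u\|^2+(\lambda\|u\|+\delta)\|W\|_\HH,$$
so that $\|W\|_\HH\le K\lambda\|u\|$ for some $K$. We can then apply Lemma \ref{L1} with $\tilde\psi=h-Q\varphi$. Since $Q/\lambda$ is bounded in $C^\infty$, the modes $|n|>4K\lambda$ of $\varphi$ contribute $O(\lambda^{-\infty})|\varphi|_\partial$ to $\chi_\lambda(Q\varphi)$. This term and the last term of the lemma are $O(\lambda^{-1})\|W\|_\HH$, and \eqref{tr} follows.

Now insert \eqref{Hel} in Proposition \ref{RR}. We have $\Re\int_\Omega u\,\partial_\theta\bar u=0$, and $\varphi$ is absolutely continuous with $\varphi(\pm\alpha)=0$. An integration by parts along $\ON$ yields
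\begin{equation}\label{rot}
\frac\pi4\bigl(|\zeta_-(u)|^2-|\zeta_+(u)|^2\bigr)=\int_\ON\partial_\theta Q\,|\varphi|^2+2\Re\int_{\partial\Omega}h\,\partial_\theta\bar\varphi-2\Re\int_\Omega f\,\partial_\theta\bar u .
\end{equation}
The last two terms are $O(\delta\|W\|_\HH)$; for the boundary term we use the duality of $\HH^{1/2}$ and $\HH^{-1/2}$. Hence
$$\lambda^{2-\sigma}|\varphi|_\partial^2\lesssim|\zeta_*(u)|^2+\delta\|W\|_\HH .$$
Together with \eqref{tr}, this proves \eqref{ob}.

Finally, let $\xi$ be a smooth cut-off with $\partial_\nu\xi=0$, equal to $1$ near one point of $\Gamma$ and to $0$ near the other. The function $\xi u$ solves \eqref{Hel} with sources $\xi f+[\Delta,\xi]u$ and $\xi h$. Each term on the right of \eqref{rot} is then $O(\|W\|_\HH^2)$, which gives \eqref{ad}.
\end{proof}

\subsection{The inverse of the rotation}\label{S23}

Fix a non-empty open set $\omega\subset\Omega$. We first show that $\omega$ controls a band of angular modes. For $W\in\HH_\lambda$, put
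$$R=\|v\|_{\LL^2(\omega)}+\delta+\lambda^{-2}\|W\|_\HH .$$

\begin{lemma}\label{L2}
There are $\ell,\eta>0$ with $\ell+2\eta<1$ such that, for $\lambda$ large,
$$\sum_{|n-\ell\lambda|\le2\eta\lambda}\bigl(\lambda^2|\varphi_n|^2+|\psi_n|^2\bigr)\lesssim R^2 .$$
\end{lemma}

\begin{proof}
Let $\hbar=1/\lambda$ and $z=\lambda u$. Then $\|z\|\lesssim\|W\|_\HH$, $\|z\|_{\LL^2(\omega)}\lesssim R$ and
$$(\hbar^2\Delta+1)z=\hbar f,\qquad\hbar\partial_\nu z+\hbar Qz=h\ \text{ on }\ON .$$
Call a point $(\x,\boldsymbol\xi)\in T^*\Omega$ \emph{observed} if $\|\mathrm{Op}_\hbar(\kappa)z\|\lesssim R$ for some $\kappa\in C_c^\infty(T^*\Omega)$ which does not vanish there. Points above $\omega$ are observed. So are points with $|\boldsymbol\xi|\ne1$, by ellipticity. By the semiclassical propagation estimate \cite[Theorem E.47]{DZ}, the property travels in both directions along segments of rays inside $\Omega$.

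It also passes through a transversal reflection at a point outside $\Gamma$. This is the classical argument of \cite{Ta}, which we recall because $\hbar Q$ need not be small. Localize $\hbar D_\theta$ near the angular momentum of the ray. For $r$ near $1$, the WKB factorization of the radial equation gives Fourier multipliers $\varrho_\pm$ with principal symbols $\pm(1-\hbar^2n^2/r^2)^{1/2}$. The functions $z_\pm=(\hbar D_r-\varrho_\mp)z$ solve first order evolution equations in $r$, with these real principal symbols and with sources of norm $O(\hbar R)$. By Egorov's theorem, each of the two half-rays at the reflection point is observed if and only if the corresponding trace of $z_\pm$ is $O(R)$ microlocally at that point. On $\OD$ the two traces coincide. On $\ON$ they are $(i\hbar Q-\varrho_\mp)z-ih$. Both operators are elliptic, since $\hbar Q$ is real and bounded in $C^\infty$. In either case each trace controls the other.

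A ray with angular momentum $\ell\in(0,1)$ is made of chords at distance $\ell$ from the center. Each chord is obtained from the previous one by a rotation of angle $\theta_\ell=2\arccos\ell$. Choose $\ell<\sup_\omega|\x|$ such that
$$\theta_\ell\notin\pi\mathbb Q,\qquad2\alpha\notin\theta_\ell\mathbb Z+2\pi\mathbb Z .$$
Only countably many values are excluded. Every ray with this angular momentum meets $\omega$ in the past and in the future, and it meets $\Gamma$ at most once. Thus all its interior points are observed.

Fix $\ell<r_1<r_2<1$, and let $u_n(r)$ and $f_{(n)}(r)$ be the angular Fourier coefficients of $u$ and $f$. By compactness and ellipticity, there is $\eta>0$ with $\ell+2\eta<r_1$ such that
$$\sum_{|n-\ell\lambda|\le2\eta\lambda}\lambda^2\int_{r_1}^{r_2}|u_n|^2\,dr\lesssim R^2 .$$
For these $n$, the quantity $\lambda^2-n^2/r^2$ is comparable to $\lambda^2$ on $[r_1,1]$. By the radial equation, the function $\mathcal E_n=|\partial_ru_n|^2+(\lambda^2-n^2/r^2)|u_n|^2$ satisfies $|\partial_r\mathcal E_n|\lesssim\mathcal E_n+|f_{(n)}|^2$. The inequalities of Gronwall and Caccioppoli give
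$$\mathcal E_n(1)\lesssim\lambda^2\int_{r_1}^{r_2}|u_n|^2\,dr+\int_{r_1}^1|f_{(n)}|^2\,dr .$$
It remains to sum over $n$.
\end{proof}

If $\omega$ is relatively compact, rays with angular momentum close to $1$ never meet it. To reach the corresponding modes, we use an inverse of $\partial_\theta-in$ as multiplier, with $n$ in the band of Lemma \ref{L2}.

\begin{proposition}\label{P2}
For $\lambda$ large and $W\in\HH_\lambda$,
$$\|W\|_\HH^2\lesssim\lambda^{2\sigma-1}\|v\|^2_{\LL^2(\omega)}+\lambda^{2\sigma}\delta^2 .$$
\end{proposition}

\begin{proof}
Fix $\xi\in C_c^\infty(-\alpha,\alpha)$ whose Fourier coefficient $\xi_0$ equals $1$. For $n\in\mathbb Z$, define
$$y^n(\theta)=\int_{-\alpha}^\theta\bigl(e^{-ins}\varphi(s)-\varphi_n\xi(s)\bigr)\,ds .$$
The integrand has mean zero and vanishes on $\OD$. Hence $y^n\in\HH^1(\partial\Omega)$ also vanishes on $\OD$. Its Fourier coefficients satisfy
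\begin{equation}\label{yn}
im\,y^n_m=\varphi_{n+m}-\varphi_n\xi_m\qquad(m\in\mathbb Z).
\end{equation}

We compute $I_n=\Re\int_{\partial\Omega}e^{-in\theta}\psi\,\overline{y^n}$ in two ways. On $\ON$ we have $e^{-in\theta}\psi=-Q(\partial_\theta y^n+\varphi_n\xi)+e^{-in\theta}h$. An integration by parts gives
$$I_n=\frac12\int_\ON\partial_\theta Q\,|y^n|^2+O\bigl((\lambda|\varphi_n|+|h|_\partial)\,|y^n|_\partial\bigr).$$
On the other hand, Parseval's formula and \eqref{yn} give
$$I_n=-2\pi\sum_{j\ne n}\frac{\Im(\psi_j\bar\varphi_j)}{j-n}+O\Bigl(|\psi_n|\,|y^n|_\partial+|\varphi_n|\sum_m|\xi_m|\,|\psi_{n+m}|\Bigr).$$
Green's formula, applied to each angular mode of $u$, shows that
$$\sum_j|\Im(\psi_j\bar\varphi_j)|\lesssim\|f\|\,\|u\|\lesssim\lambda^{-1}\delta\|W\|_\HH .$$

Let $\varpi\in C_c^\infty(\ell-\eta,\ell+\eta)$ be non-negative and not identically zero. Set $\varpi_n=\varpi(n/\lambda)$ and $\Upsilon^2=\sum_n\varpi_n|y^n|_\partial^2$. The sums
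$$\sum_{n\ne j}\frac{\varpi_n}{j-n}=\sum_{m\ge1}\frac{\varpi_{j-m}-\varpi_{j+m}}m$$
are bounded uniformly in $j$ and $\lambda$, since the right side has $O(\lambda)$ non-zero terms of size $O(1/\lambda)$.

Multiply the two expressions of $I_n$ by $\varpi_n$ and sum over $n$. We bound the error terms by the Cauchy--Schwarz inequality, Lemma \ref{L2} and \eqref{Hel}. In the sum $\sum_m|\xi_m||\psi_{n+m}|$, the terms with $|m|>\eta\lambda$ contribute $O(\lambda^{-\infty})\|W\|_\HH$, because $\|\psi\|_{\HH^{-1/2}}\lesssim\lambda\|W\|_\HH$. As $\partial_\theta Q$ has a constant sign, we obtain
$$\lambda^{2-\sigma}\Upsilon^2\lesssim R\,\Upsilon+\lambda^{-1}R^2+\lambda^{-1}\delta\|W\|_\HH .$$
Since $\sigma\ge1$, it follows that
$$\lambda^3\Upsilon^2\lesssim\lambda^{2\sigma-1}R^2+\lambda^\sigma\delta\|W\|_\HH .$$

When $\varpi_n\ne0$, relation \eqref{yn} gives $\sum_{|j|\le4K\lambda}|\varphi_j|^2\lesssim\lambda^2|y^n|_\partial^2+|\varphi_n|^2$. Average this with the weights $\varpi_n$, whose sum is comparable to $\lambda$, and use \eqref{tr}:
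$$\|W\|_\HH^2\lesssim\lambda^3\Upsilon^2+R^2\lesssim\lambda^{2\sigma-1}R^2+\lambda^\sigma\delta\|W\|_\HH .$$
The term $\lambda^{2\sigma-5}\|W\|_\HH^2$ contained in the right side is absorbed for large $\lambda$. Young's inequality ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For an eigenvector, \eqref{rot} holds with $f=h=0$, whatever the frequency. If $\zeta_*(\phi)=0$, then $\phi$ vanishes on $\ON$, and so does $\partial_\nu\phi$. By unique continuation, $\phi=0$. Thus $\zeta_*$ is injective on each eigenspace, and all eigenvalues are simple.

Let $|\lambda_k|$ be large and $0<|\lambda_j-\lambda_k|\le1$. Some non-zero combination $W$ of $e_j$ and $e_k$ satisfies $\zeta_*(u)=0$. Estimate \eqref{ob} with $\lambda=\lambda_k$ gives $1\lesssim|\lambda_k|^\sigma|\lambda_j-\lambda_k|$. Proposition \ref{P2} with $W=e_k$ gives the lower bound on $\omega$. The finitely many remaining modes only change the constants, since an eigenfunction cannot vanish on $\omega$.
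\end{proof}

\section{Proof of linear and non-linear stabilization}

Set $s=\sigma$ if $B=B_\Gamma$, and $s=2\sigma-1$ if $B=B_a$ with $a$ as in Theorem \ref{T3}. Then $s<2\sigma$, and the exponents of Theorems \ref{T2} and \ref{T3} are given by
\begin{equation}\label{gam}
\frac2\gamma=\max\Bigl\{2\sigma,\ \frac{s(p+1)}2+p-1\Bigr\}.
\end{equation}

\begin{corollary}\label{C}
For all $\lambda\in\R$ and $W\in\HH_\lambda$,
$$\|BW\|_Y\lesssim\|W\|_\HH,\qquad\|W\|_\HH^2\lesssim\langle\lambda\rangle^s\|BW\|_Y^2+\langle\lambda\rangle^{2\sigma}\|(A-i\lambda)W\|_\HH^2 .$$
\end{corollary}

\begin{proof}
For large $|\lambda|$, use Propositions \ref{P1} and \ref{P2}. For bounded $\lambda$, the vector $W$ lies in a fixed finite-dimensional space. The estimates then follow by compactness, because $B$ vanishes on no eigenvector.
\end{proof}

For linear feedbacks, the passage from such estimates to decay rates is studied in \cite{CPSST}. We need a version which allows an arbitrary input $w$.

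\begin{lemma}\label{L3}
Let $\lambda\in\R$, $W\in D(A)$ and $w\in Y$. Put $U=W-Pw$ and $Z=i\lambda U-AW$. Then
$$\|U\|_\HH^2\lesssim\langle\lambda\rangle^s\|BW\|_Y^2+\langle\lambda\rangle^{2\sigma}\bigl(\|Z\|_\HH^2+\|w\|_Y^2\bigr).$$
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $\Pi_j$ be the projector on the $e_k$ with $\lambda_k-\lambda\in[j-\frac12,j+\frac12)$. By the definition of $P$ and Corollary \ref{C}, $\|A\Pi_jPw\|_\HH\lesssim\|w\|_Y$. Hence $\|\Pi_jPw\|_\HH\lesssim\langle\lambda+j\rangle^{-1}\|w\|_Y$. From $(i\lambda-A)W=Z+i\lambda Pw$ we deduce $\|(A-i\lambda)\Pi_0W\|_\HH\lesssim\|Z\|_\HH+\|w\|_Y$ and
$$\sum_{j\ne0}\|\Pi_jW\|_\HH\lesssim\sum_{j\ne0}\frac1{|j|}\Bigl(\|\Pi_jZ\|_\HH+\frac{|\lambda|\,\|w\|_Y}{\langle\lambda+j\rangle}\Bigr)\lesssim\|Z\|_\HH+\log(2+|\lambda|)\,\|w\|_Y .$$
By Corollary \ref{C}, the same bound holds for $\|BW-B\Pi_0W\|_Y$. Now apply the second estimate of that corollary to $\Pi_0W$. The logarithm is absorbed since $s<2\sigma$.
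\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{T2} and \ref{T3}]
Let $U$ be a strong solution and $w=g(BW)$. Constants may now depend on a bound for $\|\mathcal AU_0\|_\HH$, which also controls $\|U_0\|_\HH$. Take $S\ge0$, $T\ge1$ and $\Lambda\ge1$.

As in \cite{BZ}, we multiply $U$, $W$ and $w$ by $\xi((t-S)/T)$, with a fixed non-zero $\xi\in C_c^\infty(0,1)$, and take the Fourier transform in time. For $|\lambda|\le\Lambda$ we apply Lemma \ref{L3}, where $Z$ is the transform of $T^{-1}\xi'((t-S)/T)\,U$. For $|\lambda|>\Lambda$ we use the bound on $U'$ in \eqref{diss}. Since $E$ is non-increasing, Plancherel's formula gives
$$T\,E(S+T)\lesssim\Lambda^s\int_S^{S+T}\|BW\|_Y^2\,dt+\Lambda^{2\sigma}\Bigl(\frac{E(S)}T+\int_S^{S+T}\|w\|_Y^2\,dt\Bigr)+\frac T{\Lambda^2}.$$
By \eqref{F} and \eqref{diss}, the second integral is at most $k_2E(S)$. In the first one, we separate the sets where $|BW|>1$ and $|BW|\le1$, as in \cite{Ko1,CLO}. H\"older's inequality bounds it by a multiple of $E(S)+T^{\frac{p-1}{p+1}}E(S)^{\frac2{p+1}}$. Therefore
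$$E(S+T)\lesssim\Lambda^{2\sigma}T^{-1}E(S)+\Lambda^s\,T^{-\frac2{p+1}}E(S)^{\frac2{p+1}}+\Lambda^{-2}.$$

Choose $T=T_0\Lambda^{2/\gamma}$. By \eqref{gam} and Young's inequality, the first two terms are at most $T_0^{-1}E(S)$ and $T_0^{-2/(p+1)}(E(S)+\Lambda^{-2})$. For $T_0$ large enough we get
$$E(S+T_0\Lambda^{2/\gamma})\le\frac18E(S)+C\Lambda^{-2}.$$
Use this successively with $\Lambda=2,4,8,\dots$. We obtain $E(t_j)\lesssim4^{-j}$ at times $t_j$ comparable to $4^{j/\gamma}$, and hence $E(t)\lesssim t^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of the lower bound \eqref{low}]
Let $\Lambda$ be large. Let $v$ be a combination of Dirichlet eigenfunctions of the disk with eigenvalues at most $\Lambda^2$. Then $(0,v)\in D(A)$ and $\|A(0,v)\|_\HH\le\Lambda\|(0,v)\|_\HH$. By the min-max principle and Weyl's law, at least $c\Lambda^2$ indices satisfy $|\lambda_k|\le\Lambda$. On the other hand, $Y=\mathbb C^2$, so Corollary \ref{C} gives $\sum_{|\lambda_k|\le\Lambda}|Be_k|^2\lesssim\Lambda$. Hence three of these modes satisfy $|Be_k|^2\lesssim\Lambda^{-1}$.

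In their span, choose $U_0$ with $BU_0=0$ and $\|U_0\|_\HH=\Lambda^{-1}$. Then $U_0\in D(\mathcal A)$ and $\|\mathcal AU_0\|_\HH\le1$. The free solution $V(t)=e^{tA}U_0$ satisfies $|BV(t)|\lesssim\Lambda^{-3/2}$ for all $t$. For complex $y,z$, monotonicity gives $\Re\bigl((z-y)\overline{g(y)}\bigr)\le|z|\,g(|z|)$. It follows that
$$\frac12\frac d{dt}\|U-V\|_\HH^2=\Re\bigl(BV-BW,g(BW)\bigr)_Y\lesssim\Lambda^{-3(p+1)/2}.$$
Thus $\|U(t)\|_\HH\ge\frac1{2\Lambda}$ as long as $t\le c\Lambda^{(3p-1)/2}$. This is \eqref{low}.
\end{proof}

\section{An example with a uniform gap}

We now prove Theorem \ref{T4}. At a large eigenvalue of $L$, one component oscillates and the other is a boundary layer. The layer plays the part of the term $\lambda\beta$ in \eqref{key}. We extend $b$ to a smooth function on $\overline\Omega$ with $b>1$ and $\partial_\nu b=0$.

\subsection{Self-adjointness}

We use the $T$-coercivity method of \cite{BCZ}. On $\mathcal V=\{(u,v)\in(\HH^1_D)^2:v-bu\in\HH^1_0(\Omega)\}$, let $\mathfrak l$ be the Hermitian form associated with $\|\nabla u\|^2-\|\nabla v\|^2$. The map $\mathcal T(u,v)=(u-2v/b,-v)$ is an involution of $\mathcal V$. Since $\min b>1$,
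\begin{equation}\label{Ga}
\Re\,\mathfrak l(U,\mathcal TU)=\|\nabla u\|^2+\|\nabla v\|^2-2\Re\int_\Omega\nabla u.\nabla(\bar v/b)\ge c\|\nabla U\|^2-C\|U\|^2 .
\end{equation}
The forms $\mathfrak l\pm i(\cdot,\cdot)$ therefore define Fredholm operators of index zero from $\mathcal V$ to $\mathcal V'$. They are injective because $\mathfrak l$ is Hermitian. So $\mathfrak l$ defines a self-adjoint operator with compact resolvent. It acts as $L$, with the condition $\partial_\nu u=b\,\partial_\nu v$ in the weak sense.

Let $(u,v)$ belong to its domain. Then $v-bu$ solves a Dirichlet problem with an $\LL^2$ source, so it lies in $\HH^2(\Omega)$. The function $u-bv$ has an $\LL^2$ Laplacian and zero normal derivative on $\ON$, so it lies in $\mathcal D$. As $b>1$, both $u$ and $v$ lie in $\mathcal D$. The operator is thus $L$, and $\zeta_\pm(v)=b(\pm\alpha)\zeta_\pm(u)$.

\subsection{Gap and control}

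Let $\mu\in\R$, $\lambda=|\mu|^{1/2}$ and $0\le\delta\le1$. Consider $U=(u,v)\in D(L)$ with $\|U\|=1$ and $\|(L-\mu)U\|\le\delta$. By \eqref{Ga}, $\|\nabla U\|\lesssim\langle\lambda\rangle$. Put $(z,e)=(u,v)$ if $\mu\ge0$, and $(z,e)=(v,u)$ otherwise. Then
$$\|\Delta z+\lambda^2z\|\le\delta,\qquad\|\Delta e-\lambda^2e\|\le\delta .$$
Let $J=\|\nabla e\|^2+\lambda^2\|e\|^2$. The boundary conditions and Green's formula for $e$ give
$$\Re\int_\ON\partial_\nu u\,\bar u=\Re\int_\ON\partial_\nu v\,\bar v=J+O(\delta).$$
Since $\partial_\theta b=b$ on $\ON$, we also have $\partial_\nu v\,\partial_\theta\bar v=\partial_\nu u\,\partial_\theta\bar u+\partial_\nu v\,\bar v$ there. Subtracting the relations of Proposition \ref{RR} for $u$ and for $v$, we find
\begin{equation}\label{rot2}
\frac\pi4\bigl(b(-\alpha)^2-1\bigr)|\zeta_-(u)|^2=\frac\pi4\bigl(b(\alpha)^2-1\bigr)|\zeta_+(u)|^2+2J+O(\delta\langle\lambda\rangle).
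\end{equation}

Suppose that $\delta=0$ and $\zeta_-(u)=0$. Then $J=0$, so $e=0$. The function $z$ then has zero Cauchy data on $\ON$ and vanishes too, which is impossible. Hence $\zeta_-(u)\neq0$ for every eigenvector, and all eigenvalues are simple.

We next show that $J\gtrsim\lambda$ for large $\lambda$. We may assume $J\le\lambda$. Then $\|e\|^2\le1/\lambda$, so $\|z\|\ge\frac12$. Lemma \ref{L1} thus applies to $z$, with $\tilde\psi=b^{\pm1}\partial_\nu e$ according to the sign of $\mu$. The trace inequalities give
$$|z|_\partial\lesssim|e|_\partial\lesssim(J/\lambda)^{1/2},\qquad\|\tilde\psi\|_{\HH^{-1/2}}\lesssim\lambda^2 .$$
To estimate $\chi_\lambda\tilde\psi$, take $y\in\LL^2(\partial\Omega)$ and set $\Psi=b^{\pm1}\,(1-\lambda(1-r))_+\,\chi_\lambda y$. We have $\|\nabla\Psi\|+\lambda\|\Psi\|\lesssim\lambda^{1/2}|y|_\partial$, so that
$$\Bigl|\int_{\partial\Omega}\chi_\lambda\tilde\psi\ \bar y\Bigr|=\Bigl|\int_\Omega\bigl(\nabla e.\nabla\bar\Psi+\Delta e\,\bar\Psi\bigr)\Bigr|\lesssim(J^{1/2}+1)\,\lambda^{1/2}|y|_\partial .$$
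Lemma \ref{L1} now reads $\lambda\lesssim(\lambda J)^{1/2}+\lambda^{1/2}$, which proves that $J\gtrsim\lambda$.

By \eqref{rot2}, there is therefore $\delta_1>0$ such that $|\zeta_-(u)|^2\gtrsim\lambda$ whenever $\lambda$ is large and $\delta\le\delta_1$. The linear form $U\mapsto\zeta_-(u)$ is then injective on the spectral subspace of $[\mu-\delta_1,\mu+\delta_1]$. So this interval contains at most one eigenvalue. As the remaining eigenvalues are simple and finite in number, $\delta_0>0$. We have also shown that the normalized eigenvectors $\Phi_k=(u_k,v_k)$ satisfy
\begin{equation}\label{zk}
|\zeta_-(u_k)|^2\gtrsim\langle\mu_k\rangle^{1/2}.
\end{equation}

Finally, take $\Phi=\Phi_k$ in \eqref{Sch}. The condition $U(T)=U_1$ becomes the moment problem
$$\overline{\zeta_-(u_k)}\int_0^Te^{i\mu_kt}w(t)\,dt=i\bigl(e^{i\mu_kT}(U_1,\Phi_k)-(U_0,\Phi_k)\bigr)\qquad\text{for all }k .$$
By \eqref{zk}, the prescribed moments are square summable. Ingham's theorem \cite{In} states that $(e^{i\mu_kt})_k$ is a Riesz sequence in $\LL^2(0,T)$ when $T>2\pi/\delta_0$. The moment problem thus has a solution, and Theorem \ref{T4} is proved. \qed

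\end{document}
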